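\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\prv}{\operatorname{prev}}
\newcommand{\oA}{\overline{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\z}{\mathbf{z}}

\title{Stable Weight Design for Finite-Time In-Network Computation of Linear Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the design of distributed linear iterations that compute a prescribed linear transform in finite time, when each of $N$ agents stores one scalar and communicates over a digraph. Kar, P\"uschel and Moura showed, nonconstructively, that $N$ iterations with complex weights suffice for almost all transforms if the digraph has a Hamiltonian cycle. We give two explicit designs that use $O(N)$ iterations for every transform on every strongly connected digraph with self-loops. The first works over any field and takes polynomially many field operations. The second applies to real or complex transforms of norm at most one and is numerically stable: every product of consecutive weight matrices has norm polynomial in $N$, so $O(\log N)$ guard bits suffice. The implied constants are absolute but large. We also show that, unless $\mathrm{P}=\mathrm{NP}$, no efficient design can guarantee substantially fewer iterations, even when very few are needed. Specifically, for every $\varepsilon>0$, it is NP-hard on Hamiltonian digraphs to distinguish transforms computable in three iterations from transforms that cannot be approximated arbitrarily well in $N^{1-\varepsilon}$ iterations.
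\end{abstract}

\section{Introduction}
\label{sec:intro}
Consider $N$ agents at the vertices of a digraph, where agent $n$ holds a scalar $z_n$. Given an $N\times N$ matrix $T$, the agents are to replace their data $\z$ by $T\z$, with agent $n$ obtaining the $n$-th component. They start from $z_n(0)=z_n$ and run the iterations
\begin{align}
\label{eq:update}
z_n(k)=\sum_{l\in\Omega_n}a_{nl}(k)\,z_l(k-1),\qquad k=1,\dots,d,
\end{align}
where $\Omega_n$ consists of $n$ and the agents that can send to $n$. The weights are chosen in advance, and an agent stores no data other than its current state.

Kar, P\"uschel and Moura~\cite{kpm} showed that $d=N$ suffices for almost all complex $T$ when the digraph contains a Hamiltonian cycle. Their argument rests on the generic rank of a Jacobian. It does not produce the weights, does not guarantee real weights for a real transform, and gives no control of rounding errors. They asked for a systematic and efficient design method, whether the Hamiltonian cycle is needed, and when particular transforms can be computed faster. This paper addresses the following question: how many iterations are needed if the weights must be found efficiently and then used in finite precision?

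We show that $O(N)$ iterations suffice for every transform on every strongly connected digraph (Theorem~\ref{thm:main}). There is an exact design over any field, and a numerically stable design for real or complex transforms of norm at most one. The order $N$ is optimal on networks with $O(N)$ links, although our constant is much larger than that of~\cite{kpm}. We then show that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method can guarantee $N^{1-\varepsilon}$ iterations on digraphs, even under the promise that three suffice (Theorem~\ref{thm:hard}). Together, the two results determine the exponent of the best approximation ratio for the design problem.

The model~\eqref{eq:update} goes back at least to Tchuente~\cite{tchuente}, who showed that every real transform is computable on a connected undirected graph. On such graphs, Gaussian elimination gives $O(DN^2)$ iterations, where $D$ is the diameter~\cite{cheng}. On an undirected path, depth $O(N)$ is known for invertible transforms over $\F_2$~\cite{kms}. Graph filter designs handle consensus and other restricted classes of transforms~\cite{skm,smr}. Agents with additional memory can recover all the data from at most $N$ iterations with generic weights~\cite{sh}. On the negative side, finding the best approximation of a matrix by a product of two factors with given supports is NP-hard~\cite{lrg}, but this does not rule out efficient designs with a few more factors.

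The paper is organized as follows. Section~\ref{sec:form} states the design problem and reduces it to transforms called shears. Section~\ref{sec:shear} factors shears on an arbitrary strongly connected digraph. Section~\ref{sec:main} proves the main results, and Section~\ref{sec:disc} discusses what remains open.

\section{Problem Formulation and Preliminaries}
\label{sec:form}
This section fixes notation, defines stability, and carries out the part of the design that does not depend on the network.

\noindent\textbf{Notation}. Throughout, $G=(V,E)$ is a strongly connected digraph on $N\ge2$ vertices with a self-loop at each vertex. Its adjacency matrix has $\oA_{nl}=1$ when there is a link from $l$ to $n$, and $\dist(u,v)$ is the length of a shortest path from $u$ to $v$. Over a field $\F$, $\spr(\oA)$ is the space of matrices that vanish wherever $\oA$ does. We write $e_v$ for a coordinate vector, $\|\cdot\|$ for the Euclidean and spectral norms, and $[x^j]q$ for the coefficient of $x^j$ in a polynomial $q$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

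\noindent\textbf{Problem formulation}. Iteration $k$ of~\eqref{eq:update} multiplies the state by a matrix $A_k\in\spr(\oA)$.
\begin{definition}
A \emph{schedule} of length $d$ for $T$ is a sequence $A_1,\dots,A_d\in\spr(\oA)$ with $T=A_d\cdots A_1$. Over $\mathbb{R}$ or $\mathbb{C}$, it is \emph{$K$-stable}, where $K\ge1$, if
\begin{align*}
\|A_lA_{l-1}\cdots A_k\|\le K\qquad\text{for all }1\le k\le l\le d.
\end{align*}
\end{definition}
In a $K$-stable schedule, all states have norm at most $K\|\z\|$. Errors of norm $\delta$ in each iteration change the output by at most $dK\delta$. Errors of norm $\delta$ in each $A_k$ change the product by at most $K((1+K\delta)^d-1)$. Thus, if $K$ and $d$ are polynomial in $N$ and $\|\z\|\le1$, fixed-point words of $\log_2(1/\eta)+O(\log N)$ bits give output accuracy $\eta<1$. We normalize $\|T\|\le1$ whenever we discuss stability.

\noindent\textbf{A reformulation in terms of shears}. A \emph{shear} is a matrix $I+M$ such that $M$ is supported on the rows in $Y$ and the columns in $X$, for some disjoint $X,Y\subseteq V$. Each \emph{receiver} in $Y$ adds a linear combination of the data of the \emph{senders} in $X$. A shear need not belong to $\spr(\oA)$.

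Factorizations into boundedly many shears or involutions are known~\cite{urschel,radjavi}. We prove the version that we need. By the \emph{spectral data} of $T$ we mean a singular value decomposition, together with unitary diagonalizations of its two unitary factors (real orthogonal normal forms if $\F=\mathbb{R}$).

\begin{lemma}
\label{lem:reduce}
(a) Every $T\in\F^{N\times N}$ is a product of $O(1)$ shears and diagonal matrices. They can be found with polynomially many field operations and zero tests, and in polynomial time if $\F=\mathbb{Q}$.

(b) If $\F\in\{\mathbb{R},\mathbb{C}\}$ and $\|T\|\le1$, there is such a product in which all entries are $O(N^2)$. It can be found from the spectral data with polynomially many arithmetic operations, square roots and comparisons.
\end{lemma}

\begin{IEEEproof}
Call $H$ \emph{quadratic} if $(H-\lambda I)(H-I)=0$ for some scalar $\lambda$. Such an $H$ acts as $\lambda$ on the range of $H-I$, and as the identity modulo that range. Let the columns of $B$ be a basis of the range, and choose a set $J$ of rows for which the square submatrix $B_J$ is invertible. Replacing the columns $J$ of the identity by $BB_J^{-1}$ gives a shear $S$. Listing $J$ first, we have
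\begin{align}
\label{eq:quad}
S^{-1}HS=\begin{pmatrix}I&*\\0&I\end{pmatrix}\begin{pmatrix}\lambda I&0\\0&I\end{p{matrix}}.
\end{align}
Hence $H$ is a product of three shears and a diagonal matrix.

(a) Gaussian elimination writes $T$ as a product of two permutation matrices, two unit triangular matrices and a diagonal matrix. A permutation is a product of two involutions, and involutions are quadratic. By transposition, it remains to treat a unit lower triangular matrix $L$. For $c\in\F^{N-1}$, put
\begin{align*}
H(c)=\Big(I+\sum_{i\text{ odd}}c_ie_{i+1}e_i^\top\Big)\Big(I+\sum_{i\text{ even}}c_ie_{i+1}e_i^\top\Big).
\end{align*}
This is a product of two shears and has first subdiagonal $c$. First subdiagonals of unit lower triangular matrices add under multiplication. So we can choose $c$ such that $L'=H(c)L$ has first subdiagonal $\mathbf{1}$. In the basis $(L'-I)^je_1$, $0\le j<N$, the matrix $L'$ is a single Jordan block. The same construction applies to $H(\mathbf{1})$. Therefore $L'$ is similar to $H(\mathbf{1})$ and is a product of two quadratic matrices. We have used a bounded number of standard linear algebra computations, each of polynomial bit complexity over $\mathbb{Q}$.

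(b) By the singular value decomposition, it suffices to treat a unitary matrix. A real orthogonal matrix is a product of two orthogonal involutions, since each plane rotation in its normal form is a product of two reflections.

In the complex case, work in an orthonormal eigenbasis with eigenvalues $\lambda_i$, and put $\mu_i=\lambda_1\cdots\lambda_i$. For $i<N$, let $\Delta_i$ be the identity with diagonal entries $i,i+1$ replaced by $\mu_i,\bar\mu_i$. Let $\Delta_N$ be the identity with last diagonal entry $\mu_N$. Our matrix is $\Delta_1\cdots\Delta_N$, and $\Delta_N$ is quadratic. Since
\begin{align*}
\begin{pmatrix}\mu&0\\0&\bar\mu\end{pmatrix}=\begin{pmatrix}0&\mu\\\bar\mu&0\end{pmatrix}\begin{pmatrix}0&1\\1&0\end{pmatrix},
\end{align*}
the product of the $\Delta_i$ over odd $i<N$ is a product of two unitary involutions. The same holds for even $i<N$.

It remains to bound the factors in~\eqref{eq:quad} when $H$ is unitary. Take $B$ with orthonormal columns, so that $|\det B_J|\le1$ for all $J$. Choose rows greedily by their distance from the span of the rows already chosen. The squared distances sum to at least one at every choice, so this gives $|\det B_J|\ge N^{-N/2}$. If an entry of $BB_J^{-1}$ exceeds $2$ in modulus, Cramer's rule gives an exchange of rows that doubles $|\det B_J|$. After $O(N\log N)$ exchanges, the entries of $S$ are at most $2$ in modulus. The entries of $S^{-1}HS$ are then $O(N^2)$.
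\end{IEEEproof}

\noindent\textbf{Key technical challenges}. To compute a shear in $O(N)$ iterations, we stream the senders' values to a root and broadcast the stream to the receivers. Three difficulties arise. First, the agents along the way hold data that cannot be erased, and one-way links do not allow them to swap it aside. The obvious invertible substitute, in which each agent repeatedly adds its predecessor's state, produces exponentially large binomial coefficients. Second, the routes to and from the root may use the same agents, and an agent cannot store both streams. Third, senders and receivers themselves lie on these routes. The next section resolves these difficulties by a sequence of signs, a depth-first search, and commutators, respectively.

\section{A Stable Structural Factorization}
\label{sec:shear}
We begin with the signs. Define the paperfolding sequence $\sigma_1,\sigma_2,\dots$ by
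\begin{align*}
\sigma_{2k+1}=(-1)^k\quad(k\ge0),\qquad \sigma_{2k}=(-1)^k\sigma_k\quad(k\ge1).
\end{align*}
Let $q_k\in\mathbb{Z}[x]$ be the solution of
\begin{align}
\label{eq:rec}
f_k=f_{k-2}+\sigma_k\,x\,f_{k-1},\qquad k\ge1,
\end{align}
with $q_{-1}=0$ and $q_0=1$. For $k\ge0$, the polynomial $q_k$ has degree $k$ and leading coefficient $\pm1$, and contains only powers of the parity of $k$. Hence
\begin{align}
\label{eq:gamma}
x^n=\sum_{k=0}^n\gamma_{n,k}\,q_k(x)
\end{align}
for unique integers $\gamma_{n,k}$, which vanish unless $k\equiv n\pmod 2$. Polynomials of this kind, and their small coefficients, are known from folded continued fractions and from tridiagonal sign matrices~\cite{almps,ccl}. We include a proof of the properties that we use.

\begin{lemma}
\label{lem:poly}
All coefficients of the $q_k$, and all $\gamma_{n,k}$, lie in $\{0,\pm1\}$. Moreover, let $n\ge1$ and $0\le l\le n$, and let $f$ solve~\eqref{eq:rec} with $(f_{l-1},f_l)$ equal to $(1,0)$ or $(0,1)$. Then the coefficients of $f_{-1},\dots,f_n$ are at most $2n^2$ in modulus.
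\end{lemma}

\begin{IEEEproof}
Write~\eqref{eq:rec} at the indices $2k+1$, $2k$ and $2k-1$, and eliminate the even terms. Since $\sigma_{2k-1}=-\sigma_{2k+1}$, we obtain
\begin{align*}
q_{2k+1}=q_{2k-3}+\sigma_{2k}\sigma_{2k+1}x^2q_{2k-1}=q_{2k-3}+\sigma_kx^2q_{2k-1}.
\end{align*}
Induction, followed by one more use of~\eqref{eq:rec}, gives
\begin{align*}
q_{2k+1}(x)=x\,q_k(x^2),\qquad q_{2k}(x)=(-1)^k\big(q_k(x^2)-q_{k-1}(x^2)\big).
\end{align*}
The polynomials $q_k$ and $q_{k-1}$ have no power in common, so the claim about their coefficients follows by induction. Substituting $x^2$ in~\eqref{eq:gamma} gives
\begin{align*}
x^{2n+1}=\sum_k\gamma_{n,k}\,q_{2k+1},\qquad x^{2n+2}=\sum_k\gamma_{n,k}\,\sigma_{2k+2}\,(q_{2k+2}-q_{2k}).
\end{align*}
Only indices $k$ of one parity occur, so no polynomial appears twice in either sum. The claim about $\gamma$ follows by induction.

Let $p$ solve~\eqref{eq:rec} with $p_{-1}=1$ and $p_0=0$. Let $\mathcal{L}$ be the linear functional with $\mathcal{L}(y^j)=\gamma_{j,0}$, so that $\mathcal{L}(q_k(y))=0$ for $k\ge1$. Then
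\begin{align*}
p_k(x)=\mathcal{L}\Big(\frac{q_k(x)-q_k(y)}{x-y}\Big),\qquad k\ge0,
\end{align*}
because both sides agree for $k=0,1$ and satisfy~\eqref{eq:rec} for $k\ge2$. Thus $p_k$ has at most $k$ nonzero coefficients, each of modulus at most $k$. The recurrence also gives $q_lp_{l-1}-p_lq_{l-1}=(-1)^l$. Consequently $f_k=\pm(q_kp_m-p_kq_m)$ for a fixed $m\in\{l-1,l\}$, which proves the bound.
\end{IEEEproof}

Next we show how to send values through agents without disturbing them. The commutator below, and the later cancellation of unknown initial states, are standard devices in register programs and catalytic computation~\cite{bc,catalytic}.

\begin{definition}
A map $V\to V$ is \emph{$1$-local} if it sends every vertex to itself or to an out-neighbor. It is \emph{$c$-local} if it is a composition of $c$ such maps.
\end{definition}

\begin{lemma}
\label{lem:relay}
Let $\psi$ be $c$-local, let $X\cap\psi(X)=\emptyset$, and let $w_v\in\F$ for $v\in X$. The shear $I+\sum_{v\in X}w_ve_{\psi(v)}e_v^\top$ has a schedule whose length depends only on $c$ and whose weights are among $0,\pm1,\pm w_v$. The same holds for the transposed shear if $\psi$ is instead $c$-local in the reversed digraph.
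\end{lemma}

\begin{IEEEproof}
We use induction on $c$, the case $c=1$ being immediate. Write $\psi=F\circ\chi$, where $F$ is $1$-local and $\chi$ is $(c-1)$-local. The shear is the product of the shears associated with the parts of any partition of $X$. The part on which $\chi(v)=v$ takes one iteration. The remaining vertices with $\chi(v)=\psi(v)$ are covered by induction.

The graph of a map, with fixed points ignored, has at most one cycle in each component and is therefore $3$-colorable. Split the rest of $X$ into nine parts, according to the color of $v$ in the graph of $\chi$ and the color of $\chi(v)$ in the graph of $F$. For each part $X'$, the sets $X'$, $\chi(X')$ and $\psi(X')$ are pairwise disjoint. Put
\begin{align*}
P=\sum_{v\in X'}w_ve_{\chi(v)}e_v^\top,\qquad Q=\sum_{u\in\chi(X')}e_{F(u)}e_u^\top .
\end{align*}
Then $P^2=Q^2=PQ=0$, so the required shear is
\begin{align*}
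I+QP=(I+Q)(I+P)(I-Q)(I-P).
\end{align*}
Each factor is covered by induction. The last assertion follows by transposing a schedule for the reversed digraph.
\end{IEEEproof}

We now separate the two streams. Run a depth-first search from a root $o$. Let $R$ consist of the vertices of odd depth and the leaves of the search tree, and put $U=V\setminus(R\cup\{o\})$. The outgoing stream will follow the tree and be stored in $U$. The next lemma lets the incoming stream be stored in $R$. Depth-first search was used in~\cite{btv} to find disjoint in- and out-trees covering a constant fraction of the vertices. Here all vertices must be served, but the two routes may overlap.

\begin{lemma}
\label{lem:dfs}
There are a $4$-local map $\phi$ with values in $R\cup\{o\}$ and a function $\rho:R\cup\{o\}\to\mathbb{Z}_{\ge0}$, vanishing only at $o$, such that $\rho(\phi(v))=\rho(v)-1$ for all $v\in R$.
\end{lemma}

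\begin{IEEEproof}
A \emph{hop} goes from $u$ to $v$ when $u,v\in R\cup\{o\}$ and $\dist(u,v)\le4$. We first show that every vertex of $R$ reaches $o$ by hops. Otherwise, let $\mathcal{H}\subseteq R$ be the set reachable by hops from a vertex that fails to do so. Let $u$ be the earliest discovered vertex of $\mathcal{H}$. Write $D_w$ for the subtree rooted at $w$.

Suppose $\dist(\mathcal{H},w)\le3$. Then $w\ne o$. Of any vertex and its parent, at least one lies in $R$. Descending the tree therefore shows that
\begin{align}
\label{eq:desc}
D_w\cap R\subseteq\mathcal{H},\qquad \dist(\mathcal{H},v)\le1\quad\text{for all }v\in D_w\setminus\{w\}.
\end{align}
If in addition $w$ was discovered before $u$, then $w$ is the parent of $u$. Indeed, if $w$ were not an ancestor of $u$, a leaf of $D_w$ would be an earlier element of $\mathcal{H}$. If $w$ were a higher ancestor, the parent or grandparent of $u$ would be one.

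For $v\ne o$, strong connectivity gives a link leaving $D_v$. In a depth-first search, such a link ends at a vertex discovered before $v$. By~\eqref{eq:desc}, a link leaving $D_u$ ends at a vertex $w$ with $\dist(\mathcal{H},w)\le2$. So $w$ is the parent of $u$, and $w\ne o$. A link leaving $D_w$ then ends at a still earlier vertex $w'$ with $\dist(\mathcal{H},w')\le3$. This makes $w'$ the parent of $u$ as well, a contradiction.

Let $\rho(v)$ be the least number of hops from $v$ to $o$. Order $R\cup\{o\}$ by $\rho$, breaking ties arbitrarily. Let $b_j(v)$ be the first element of this order within distance $j$ from $v$, when there is one. Every vertex outside $R$ has a child in $R$, so $\phi=b_4$ is defined everywhere, and it decreases $\rho$ by one on $R$. Choose a $1$-local map $F_j$ with $b_{j-1}(F_j(v))=b_j(v)$ whenever $b_j(v)$ is defined. Then $\phi=F_1\circ F_2\circ F_3\circ F_4$.
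\end{IEEEproof}

\begin{theorem}
\label{thm:shear}
Over any field, every shear $I+M$ has a schedule of length $O(N)$. Each weight is $0$, $\pm1$, or a sum of entries of one row of $M$ with coefficients in $\{0,\pm1\}$. These coefficients and the positions of the weights can be found in polynomial time. Over $\mathbb{R}$ or $\mathbb{C}$, if the entries of $M$ have modulus at most $\mu\ge1$, the schedule is $(N\mu)^{O(1)}$-stable.
\end{theorem}

\begin{IEEEproof}
If $N=2$, one iteration suffices, so let $N\ge3$. Let $X$ and $Y$ be the sets of senders and receivers. Splitting the entries of $M$ into parts factors $I+M$ into the corresponding shears, so we may split $M$ into boundedly many parts.

\emph{Step 1: Carriers.} Fix three vertices. Each position of $M$ avoids one of them in both its row and its column. After splitting $M$ into three parts, we may therefore choose a root $o\notin X\cup Y$. Apply Lemma~\ref{lem:dfs}. Divide $R$ into three classes by $\rho$ modulo $3$, and $U$ into three classes by depth modulo $6$. After splitting into at most $36$ further parts, each of $X$ and $Y$ lies in one class. We can then choose classes $\mathcal{C}^-\subseteq R$ and $\mathcal{C}^+\subseteq U$, possibly empty, that are disjoint from $X\cup Y$. The \emph{carriers} are the vertices of $\mathcal{C}=\mathcal{C}^-\cup\{o\}\cup\mathcal{C}^+$.

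For $v\in X\cup\mathcal{C}^-$, let $\nxt(v)$ be the first of $\phi(v),\phi^2(v),\phi^3(v)$ that lies in $\mathcal{C}^-\cup\{o\}$. For $v\in Y\cup\mathcal{C}^+$, let $\prv(v)$ be the nearest proper ancestor of $v$ in $\mathcal{C}^+\cup\{o\}$. It is at most six levels above $v$.

The virtual links $v\to\nxt(v)$ and $\prv(v)\to v$ form an in-tree and an out-tree that share only $o$. In particular, virtual paths are unique. Define levels by setting $\ell(o)=0$ and letting $\ell$ increase by one along every virtual link. Then $|\ell|<N$.

\emph{Step 2: One pass.} Give the senders distinct even integers $n_a\in[N,3N]$, $a\in X$. A \emph{pass} consists of stages $k=1,\dots,4N$. Stage $k$ has three parts.
\begin{enumerate}
\item \emph{Propagation.} Each carrier $v$ with $\ell(v)\equiv k\pmod2$ adds $\sigma_k$ times the sum of the states of the carriers immediately before it.
\item \emph{Injection.} Each such carrier also adds $\sigma_k\big([x^{n_a+\ell(a)}]q_{k-1}\big)z_a$ for every sender $a$ with $\nxt(a)=v$.
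\item \emph{Reading.} Each receiver $b$, with $v=\prv(b)$, adds $\tau_{b,k}$ times the state of $v$, where
\begin{align*}
\tau_{b,k}=\sum_{a\in X}M_{ba}\,\gamma_{n_a+\ell(v),\,k}.
\end{align*}
\end{enumerate}
Here $\gamma_{n,k}=0$ for $k>n$.

Suppose first that the carriers start at zero. After stage $k$, a carrier $v$ with $\ell(v)\equiv k\pmod2$ holds
\begin{align}
\label{eq:state}
\sum_{a\text{ upstream of }v}\big([x^{n_a+\ell(v)}]q_k\big)\,z_a,
\end{align}
where the sum runs over senders. The formula describes the initial states for $k=-1,0$, since $n_a+\ell(v)\ge1$. It is preserved by~\eqref{eq:rec}, because each sender upstream of $v$ either injects into $v$ or is upstream of exactly one carrier immediately before $v$.

Now let $v=\prv(b)$. Every sender is upstream of $v$, and $\tau_{b,k}=0$ unless $k\equiv\ell(v)\pmod2$. By~\eqref{eq:gamma},
\begin{align*}
\sum_{k=0}^{4N}\tau_{b,k}\,q_k(x)=\sum_{a\in X}M_{ba}\,x^{n_a+\ell(v)}.
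\end{align*}
The exponents on the right are distinct and positive. Comparing coefficients and using~\eqref{eq:state}, we see that $b$ adds exactly $\sum_aM_{ba}z_a$ during the pass.

\emph{Step 3: Arbitrary initial states.} By linearity, a pass in general adds $M\z+B\z_{\mathcal{C}}$ to the receivers, where $\z_{\mathcal{C}}$ is the initial state of the carriers and $B$ is some matrix. The carriers never depend on the receivers. We can thus restore the carriers by undoing the injections and propagations in reverse order, with no readings. Each undoing only changes the signs of the added terms, so it uses the same virtual links.

Next, run a pass without injections and with all $\tau_{b,k}$ negated. This adds $-B\z_{\mathcal{C}}$ to the receivers. Restore the carriers again. The net effect of these four passes is $I+M$.

\emph{Step 4: Length and stability.} Each part of a stage is a shear along virtual links. Split these links according to which of $\phi,\phi^2,\phi^3$, or which of the first six powers of the parent map, defines them. The former maps are $12$-local, and the latter are $6$-local in the reversed digraph. Lemma~\ref{lem:relay} therefore implements each stage in $O(1)$ iterations. The total length is $O(N)$. By Lemma~\ref{lem:poly}, the weights have the stated form.

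For stability, first consider consecutive propagations alone, run forward or backward. Start with value $1$ at one carrier and $0$ at the others. By uniqueness of virtual paths, the carrier $j$ links downstream always holds a coefficient $[x^j]f_k$, where $f$ solves~\eqref{eq:rec} with two consecutive values $(1,0)$ or $(0,1)$. By Lemma~\ref{lem:poly}, every product of consecutive propagations in a pass has entries $O(N^2)$.

Every stage is block lower triangular in the order senders, carriers, receivers. It has identity blocks on the senders and receivers, and it fixes all other agents. Consider a product of consecutive stages within one pass. Each of its off-diagonal blocks is a sum of $O(N^2)$ terms. Each term consists of one product of consecutive propagations, at most one injection and at most one reading. The whole product thus has norm $(N\mu)^{O(1)}$.

Finally, any product of consecutive iterations of the complete schedule consists of boundedly many such products and boundedly many single iterations. Its norm is also $(N\mu)^{O(1)}$.
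\end{IEEEproof}

\section{Main Results}
\label{sec:main}
We first state the design theorem, and then show that its number of iterations is close to the best that an efficient method can guarantee.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that the following hold on every strongly connected digraph with self-loops and $N\ge2$ vertices.

(a) Over any field $\F$, every $T\in\F^{N\times N}$ has a schedule of length at most $CN$. It can be found deterministically with polynomially many field operations and zero tests, and in polynomial time if $\F=\mathbb{Q}$.

(b) Over $\F\in\{\mathbb{R},\mathbb{C}\}$, every $T$ with $\|T\|\le1$ has an $N^C$-stable schedule of length at most $CN$, with weights in $\F$. It can be found from the spectral data of $T$ with polynomially many arithmetic operations, square roots and comparisons.
\end{theorem}

\begin{IEEEproof}
Factor $T$ by Lemma~\ref{lem:reduce}. Each diagonal factor takes one iteration, and each shear is handled by Theorem~\ref{thm:shear}. In case (b), we concatenate boundedly many $N^{O(1)}$-stable schedules, and the result is again $N^{O(1)}$-stable.
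\end{IEEEproof}

Strong connectivity is necessary if all transforms are to be computable. A schedule of length $d$ has $d|E|$ weights, so almost all real or complex transforms require $d\ge N^2/|E|$. The order $N$ is therefore optimal when $|E|=O(N)$.

A particular transform may have a much shorter schedule. To show that such schedules are hard to find, we use low-rank matrix completion, whose exact version is NP-hard~\cite{peeters}. We need a version that also excludes limits. A \emph{partial matrix} has some specified entries, and its other entries are \emph{free}.

\begin{lemma}
\label{lem:completion}
Given $r$ and a partial matrix whose specified entries lie in $\{0,1\}$, it is NP-hard to distinguish the following cases:

(i) the matrix has a completion $M_1M_2$, where $M_1$ and $M_2$ are integer matrices and $M_1$ has $r$ columns;

(ii) no sequence of complex matrices of rank at most $r$ converges to the given values on the specified entries.
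\end{lemma}

\begin{IEEEproof}
We reduce from positive one-in-three satisfiability, which is NP-complete~\cite{schaefer}. It asks for $x_1,\dots,x_n\in\{\pm1\}$ such that $1+x_i+x_j+x_l=0$ for each triple $\{i,j,l\}$ in a given list. Put $r=n+1$ and index coordinates by $0,\dots,n$. Form the partial matrix
\begin{align*}
\begin{pmatrix}I_r&Q\\P&W\end{pmatrix}.
\end{align*}
The rows of $P$ are $u=e_0+\sum_ix_ie_i$ and $u_i=p_ie_0+e_i$. The columns of $Q$ are $v_i=e_0+y_ie_i$, $v_i'=w_ie_0+e_i$, and $e_0+e_i+e_j+e_l$ for each triple. Here $x_i,p_i,y_i,w_i$ denote free entries.

In $W$, specify $0$ at $(u,v_i)$ and at the intersection of $u$ with each triple column. Specify $1$ at $(u,v_i')$, $(u_i,v_i)$ and $(u_i,v_i')$. Leave the rest of $W$ free. The condition $W=PQ$ then consists of the triple equations and
\begin{align*}
1+x_iy_i=0,\qquad w_i+x_i=1,\qquad p_i+y_i=1,\qquad p_iw_i=0.
\end{align*}
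A satisfying assignment gives the integer solution $y_i=-x_i$, $w_i=1-x_i$, $p_i=1+x_i$. Hence (i) holds.

Conversely, suppose that matrices of rank at most $r$ converge on the specified entries. Their leading blocks $J$ tend to $I_r$, so eventually $W=PJ^{-1}Q$. Divide each row of $P$ and each column of $Q$ by its norm. These norms are bounded below, since each vector has an entry tending to $1$. Pass to a subsequence along which the normalized vectors converge.

Fix $i$. The limits of $u,u_i,v_i,v_i'$ are unit vectors of the forms
\begin{align*}
\xi_0e_0+\sum_j\xi_je_j,\qquad pe_0+p_0e_i,\qquad y_0e_0+ye_i,\qquad we_0+w_0e_i,
\end{align*}
where $\xi_0,p_0,y_0,w_0$ are the limits of the reciprocal norms. Dividing the specified entries of $W=PJ^{-1}Q$ by the same norms gives
\begin{align*}
\xi_0y_0+\xi_iy=0,\qquad \xi_0w+\xi_iw_0=\xi_0w_0,\qquad py_0+p_0y=p_0y_0,\qquad pw=0.
\end{align*}
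If $w=0$, then $w_0\ne0$ and $\xi_i=\xi_0$. If $p=0$, then $p_0\ne0$, so $y=y_0\ne0$ and $\xi_i=-\xi_0$. Thus $\xi_i=\pm\xi_0$ for all $i$, and in particular $\xi_0\ne0$. The triple columns show that $x_i=\xi_i/\xi_0$ is a satisfying assignment.
\end{IEEEproof}

\begin{theorem}
\label{thm:hard}
Fix $\varepsilon\in(0,1)$. Given an $N$-vertex digraph with self-loops and a Hamiltonian cycle, and a matrix $T\in\{0,\pm1\}^{N\times N}$, it is NP-hard to distinguish the following cases:

(i) $T$ has a schedule of length three with integer weights;

(ii) $T$ is not a limit of complex matrices that have schedules of length at most $N^{1-\varepsilon}$.
\end{theorem}

The proof marks long paths with indeterminates, as in the Floquet transform of a periodic operator~\cite{kuchment}. A short schedule then factors a determinant. That determinant is irreducible, so a single iteration must account for all of it.

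\begin{IEEEproof}
Take an instance of Lemma~\ref{lem:completion}. Add free rows and columns so that it has size $m\times m$, with $m\ge r$, and so that its first row and column are entirely free. This preserves both cases of the lemma. Let $M$ be obtained by putting $1$ in every free position.

\emph{Step 1: The instance.} Create agents $s_1,\dots,s_m$ and $t_1,\dots,t_m$, and $r$ \emph{hubs}. Link every $s_j$ to every hub and every hub to every $t_i$. Link $s_j$ to $t_i$ whenever position $(i,j)$ is free.

For an integer $L$ to be chosen, a \emph{wire} is a directed path between two existing agents through new agents $w_{-L},\dots,w_L$. Its \emph{first half} is $w_{-L},\dots,w_0$, its \emph{second half} is $w_1,\dots,w_L$, and its \emph{marked link} is $w_0\to w_1$. Add a \emph{principal} wire from $t_i$ to $s_j$ for every pair $(i,j)$.

The agents created so far are covered by $m^2+2m+r$ disjoint paths, namely the interiors of these wires and the remaining single agents. Join these paths cyclically by \emph{auxiliary} wires, and add all self-loops. The digraph is Hamiltonian and has $N=O(m^2L)$ vertices. Hence we can choose $L=m^{O(1/\varepsilon)}$ with $L\ge N^{1-\varepsilon}$.

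Define $T=I-B$, where $B$ has entry $1$ for every link of every principal wire, entry $M_{ij}$ at position $(t_i,s_j)$, and zeros elsewhere.

\emph{Step 2: A completion gives three iterations.} In case (i) of Lemma~\ref{lem:completion}, write $M=M_1M_2+F$, where the integer matrix $F$ is supported on the free positions. Let $\mathbf{s},\mathbf{t},\mathbf{h}$ be the current states of the two groups of agents and of the hubs. Perform the following iterations.
\begin{enumerate}
\item Set $\mathbf{h}\leftarrow\mathbf{h}+M_2\mathbf{s}$.
\item Simultaneously set $\mathbf{h}\leftarrow\mathbf{h}-M_2\mathbf{s}$ and $\mathbf{t}\leftarrow\mathbf{t}-M_1\mathbf{h}-F\mathbf{s}$, while every other agent applies its row of $T$.
\item Set $\mathbf{t}\leftarrow\mathbf{t}+M_1\mathbf{h}$.
\end{enumerate}
The hubs are restored, and $M$ times the initial $\mathbf{s}$ is subtracted from $\mathbf{t}$. So these iterations compute $T$.

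\emph{Step 3: Marking the wires.} Assign an indeterminate $\zeta_{ji}$ to the principal wire from $t_i$ to $s_j$, and assign $0$ to each auxiliary wire. Put $Z=(\zeta_{ji})$. For any $N\times N$ matrix $H$, form $\widehat H$ as follows: multiply each entry whose column lies in the first half of a wire, and whose row lies in the second half of the same wire, by the value assigned to that wire.

A walk of length at most $L$ uses a marked link exactly when it starts in the first half of that wire and ends in its second half. In that case it uses this link once and uses no other marked link. Expanding a matrix product over walks therefore gives
\begin{align}
\label{eq:twist}
\widehat{A_L\cdots A_1}=\widehat A_L\cdots\widehat A_1\qquad\text{for }A_1,\dots,A_L\in\spr(\oA).
\end{align}

Deleting the marked links leaves no cycles other than self-loops. So, for $A\in\spr(\oA)$, the constant term of $\det\widehat A$ is the product of the diagonal entries of $A$. Suppose this product is nonzero, and scale the rows to have unit diagonal. Agents inside auxiliary wires lie on no cycle of $\widehat A$ other than self-loops, and can be discarded. Eliminating the hubs and the interiors of the principal wires by a Schur complement gives
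\begin{align}
\label{eq:det}
\frac{\det\widehat A}{\prod_vA_{vv}}=\det\big(I-(c_{ji}\zeta_{ji})_{j,i}\,M'\big).
\end{align}
Here the $c_{ji}$ are scalars, and $M'$ is the sum of a matrix of rank at most $r$ and a matrix supported on the free positions.

The same elimination gives $\det\widehat T=f$, where $f=\det(I-ZM)$. This polynomial is irreducible over $\mathbb{C}$. Indeed, if $M$ has rank $k\ge1$, an invertible linear change of variables turns $f$ into $\det(I_k-Z')$, where $Z'$ is a $k\times k$ matrix of independent variables. This is a translate of the generic determinant.

\emph{Step 4: Short schedules give a limit of completions.} Suppose $T$ is a limit of matrices with schedules of length at most $L$. Pad the schedules with identities to length $L$. By~\eqref{eq:twist}, $\prod_k\det\widehat A_k\to f$. Since $f$ has constant term $1$, eventually each factor has a nonzero constant term. Dividing by these terms gives polynomials $f_1,\dots,f_L$ of the form~\eqref{eq:det}, of degree at most $m$ and with constant term $1$, whose product tends to $f$.

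The $f_k$ remain bounded. To see this, use the Euclidean norm on coefficients. By compactness of the unit sphere, $\|\prod_kf_k\|\ge\kappa\prod_k\|f_k\|$ for some $\kappa>0$ depending only on $m$ and $L$, and every $\|f_k\|\ge1$. Along a subsequence, all the $f_k$ therefore converge. By irreducibility, one of them converges to $f$. Write that one as in~\eqref{eq:det}.

The first row and column of $M$ consist of ones. For $i,j\ne1$, comparing the coefficients of $\zeta_{11}$, $\zeta_{1i}$, $\zeta_{j1}$ and $\zeta_{1i}\zeta_{j1}$ gives
\begin{align*}
c_{11}M'_{11}\to1,\qquad c_{1i}M'_{i1}\to1,\qquad c_{j1}M'_{1j}\to1,\qquad
c_{1i}c_{j1}\big(M'_{i1}M'_{1j}-M'_{11}M'_{ij}\big)\to1-M_{ij}.
\end{align*}
It follows that
\begin{align*}
\frac{M'_{11}M'_{ij}}{M'_{i1}M'_{1j}}\longrightarrow M_{ij}.
\end{align*}
The left side is obtained from $M'$ by scaling rows and columns. On the specified positions, it therefore agrees with a matrix of rank at most $r$. This excludes case (ii) of Lemma~\ref{lem:completion}. Hence case (ii) of the lemma implies case (ii) of the theorem.
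\end{IEEEproof}

A rational schedule can be checked by multiplying its factors. Thus, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds a rational schedule of length $N^{1-\varepsilon}$ whenever one of length three exists. For rational transforms, the minimum length can be approximated within $O(N)$ by Theorem~\ref{thm:main}(a), and it is NP-hard to approximate within $N^{1-\varepsilon}$ for any fixed $\varepsilon>0$.

\section{Discussion}
\label{sec:disc}
We have shown that strong connectivity alone allows every linear transform to be computed in $O(N)$ iterations, with one scalar per agent and explicit weights. For real and complex transforms of norm at most one, the weights can be chosen so that rounding errors grow only polynomially. The hardness result shows that a general efficient method cannot reduce this to $N^{1-\varepsilon}$ iterations even on instances where three suffice, unless $\mathrm{P}=\mathrm{NP}$. Every factor in our construction is diagonal or is a shear along links. Over $\F_2$, edge coloring therefore also gives circuits of one-way CNOT gates, of depth $O(N)$, for all invertible transforms on strongly connected digraphs of bounded degree.

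Several questions remain. The constant in Theorem~\ref{thm:main} is large, mainly because of Lemma~\ref{lem:relay}, and we have not tried to optimize it or the stability exponent. We do not know whether $O(N)$ iterations are compatible with a stability bound independent of $N$. Our design is centralized and does not exploit dense networks, on which fewer iterations may suffice for all transforms. Finally, the proof of Theorem~\ref{thm:hard} uses one-way links, and it leaves open whether the same hardness holds on undirected networks.

\end{document}
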